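# A logarithmic slowdown of variational inference for Bayesian variable selection in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (2022) gave coordinate ascent variational algorithms for the normal mixture spike-and-slab prior. In linear regression, even the first iterate is consistent. We ask how many iterations the quantile regression algorithm needs. For every dimension $p=o(n)$, we show that one iteration is asymptotically a Newton step shortened by a factor $\Lambda\sim\frac12\log(n/p)$. The iterates follow the continuous Newton path from a least squares fit. When that fit is biased, they reach accuracy $\sqrt{p/n}$ after
$$\tfrac14\log(n/p)\,\{\log(n/p)+\log\log(n/p)\}+O(\log(n/p))$$
iterations, and no sooner. The two leading terms do not depend on the design, the error law or the quantile level. At every fixed point, the variational variance is smaller than the posterior variance by the same factor $\Lambda$, and the coverage of credible intervals tends to zero. A rescaled algorithm needs $O(\Lambda\log\Lambda)$ iterations and has asymptotically correct coverage.

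**Keywords:** Bayesian variable selection, quantile regression, variational inference, spike-and-slab prior, iteration complexity

## 1 Introduction

A covariate can affect the tails of a response without affecting its mean, so variable selection in quantile regression is a problem in its own right. The usual Bayesian treatment takes the asymmetric Laplace distribution as a working likelihood [1] and writes it as a normal mixture with latent exponential variables [2]. Under the spike-and-slab prior of [3, 4], all full conditional distributions are then explicit.

The same representation gives explicit mean-field variational Bayes (VB) updates [5]. The resulting intervals tend to be narrow [6], and the augmentation is known to worsen the Kullback–Leibler approximation [7]. In regular latent variable models, the variational precision is governed by the complete-data information, and coordinate ascent converges geometrically [8, 9]. Contraction rates for probit and logistic regression are given in [10]. These results do not cover the asymmetric Laplace mixture. Its complete-data information involves $\mathbb E|\varepsilon|^{-1}$ for the error $\varepsilon$, which is infinite.

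Following [11], Lin [12] studies VB for the prior of [4]. The consistency proofs there concern linear regression and apply to each iterate $t\ge1$. A quantile regression algorithm is then derived in the same way, without a theorem. We ask at which iteration, if any, this algorithm inherits the guarantees of the linear one. Our contributions are the following.

(i) We find the limiting path of the iterates and the number of iterations needed for estimation, with matching upper and lower bounds (Theorems 1 and 2).

(ii) We show that the first $o(\log(n/p))$ iterates select variables according to the *mean* regression, and we determine how many iterations guarantee consistent selection (Theorem 3).

(iii) We find the diverging factor by which every fixed point understates the posterior variance (Theorem 4), and we use it to correct both the step and the variance (Theorem 5).

The closest work is that of Roy, Dey, Pati and Mallick [13]. Their tangent approximation covers Laplace-type likelihoods and is applied to quantile regression, where it uses the same observation weights as the algorithm below. There are three differences.

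(i) They prove convergence to a fixed point for given data, using the Kurdyka–Łojasiewicz property. We determine how the number of iterations grows with $n$ and $p$.

(ii) They bound the variational risk from above. We identify the asymptotic variational covariance.

(iii) Their quantile model has a normal prior and a known scale. We allow a spike-and-slab prior, an unknown scale and a misspecified error law.

The link between slow convergence and missing information is classical for the EM algorithm [14, 15]. To our knowledge, the rates and constants below are new even for $p=1$.

## 2 Quantile Regression Model Setup

Fix a level $\kappa\in(0,1)$ and put
$$k=\kappa(1-\kappa),\qquad c_1=\frac{1-2\kappa}{k},\qquad c_2=\frac2k,\qquad \ell(r)=\frac{|r|}2+\Big(\kappa-\frac12\Big)r .$$
The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, with $x_i\neq0$ and design matrix $X$. The working model of [12, Section 5] is
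$$
\begin{gathered}
y_i\mid e_i,\beta,\sigma\sim \mathrm N(x_i^T\beta+c_1e_i,\ c_2\sigma e_i),\qquad e_i\mid\sigma\sim\mathrm{Exp}(\text{mean }\sigma),\\
\sigma\sim\mathrm{IG}(A,B),\qquad \beta_j\mid\gamma_j\sim\mathrm N(0,v_{\gamma_j}),\qquad\gamma_j\sim\mathrm{Bernoulli}(\rho).
\end{gathered}
$$
Integrating out $e_i$ gives the density $k\sigma^{-1}\exp\{-\ell(y_i-x_i^T\beta)/\sigma\}$.

Let $\lambda=\log\{\rho/(1-\rho)\}$. As in [12], we take $0<v_0<v_1\min(1,e^{-2\lambda})$. Define $h>0$ and $\theta>0$ by
$$h=\frac1{v_0}-\frac1{v_1},\qquad h\theta^2=\log\frac{v_1}{v_0}-2\lambda .$$
The variational family is $q(\beta)q(\sigma)\prod_iq(e_i)\prod_jq(\gamma_j)$. Coordinate ascent gives $q(\beta)=\mathrm N(\mu,\Sigma)$. It also tracks $\tau=\mathbb E_q\sigma^{-1}$, $E_{1,i}=\mathbb E_qe_i^{-1}$, $E_{2,i}=\mathbb E_qe_i$ and $w_j=\mathbb E_q\gamma_j$.

**Algorithm 1** (the quantile regression algorithm of [12]). Start from $w_j=1/2$ and $\tau=E_{1,i}=E_{2,i}=1$. Each iteration consists of five steps.

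1. Set $D=v_1^{-1}I+h\operatorname{diag}(1-w_j)$ and
$$\Sigma=\Big(\frac{\tau}{c_2}\sum_iE_{1,i}x_ix_i^T+D\Big)^{-1},\qquad \mu=\frac{\tau}{c_2}\Sigma\sum_ix_i(E_{1,i}y_i-c_1).$$
2. Set $r_i=y_i-x_i^T\mu$ and $d_i=(r_i^2+x_i^T\Sigma x_i)^{1/2}$.
3. Set $B_1=B+\sum_i\{E_{2,i}/(4k)+(\kappa-\frac12)r_i+kE_{1,i}d_i^2/4\}$ and $\tau=(A+3n/2)/B_1$.
4. Set $E_{1,i}=1/(kd_i)$ and $E_{2,i}=k(d_i+2/\tau)$.
5. Set $w_j=\operatorname{expit}\{h(\mu_j^2+\Sigma_{jj}-\theta^2)/2\}$.

We have simplified the formulas using $2c_2+c_1^2=k^{-2}$. The pseudocode in [12] prints $A+n/2$ in step 3. We use $A+3n/2$, the value derived in the text of [12].

Write $(\mu^{(t)},\Sigma^{(t)},\tau^{(t)})$ for the output of iteration $t$. This triple determines $E_1,E_2,w$ and hence the next triple. A *fixed point* is a triple with $\Sigma\succ0$ and $\tau>0$ that reproduces itself. Every maximizer of the evidence lower bound is a fixed point. The selected model is
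$$\hat S=\{j:w_j>1/2\}=\{j:\mu_j^2+\Sigma_{jj}>\theta^2\}.\tag{1}$$

## 3 Theoretical Results

We begin with two facts about a single iteration, proved in Appendix 1.1. Norms are Euclidean or operator norms. With $r_i,d_i$ as in step 2, define
$$M(\mu,\Sigma)=\frac1n\sum_i\frac{x_ix_i^T}{2d_i},\qquad g(\mu,\Sigma)=\frac1n\sum_ix_i\Big(\frac{r_i}{2d_i}+\kappa-\frac12\Big).$$

**Proposition 1.** *Let $(\mu,\Sigma,\tau)$ be the output of an iteration, and compute $M,g,D$ from it. The next output, marked by $+$, satisfies*
$$\Sigma_+^{-1}=n\tau M+D,\qquad \mu_+-\mu=\Sigma_+(n\tau g-D\mu),\tag{2}$$
$$\frac{A+3n/2}{\tau_+}=B+\frac n{2\tau}+\sum_i\Big\{\frac{d_{+,i}}2+\Big(\kappa-\frac12\Big)r_{+,i}\Big\}+\sum_i\frac{(d_{+,i}-d_i)^2}{4d_i}.\tag{3}$$

**Proposition 2.** *If $w$ is computed by step 5 from any $\mu$ and any $\Sigma\succeq0$, then $0\prec D\preceq v_0^{-1}I$ and*
$$\|D\mu\|\le \|\mu\|/v_1+\sqrt p\,(h\theta+\sqrt h).$$

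**Remark.** The following heuristic explains the theorems. Proposition 2 makes the prior terms in (2) negligible, so the step is about $M^{-1}g$. The matrix $M$ resembles a kernel estimate of the Hessian of the quantile risk, with kernel $(1+u^2)^{-1/2}/2$ and bandwidth $s=(x^T\Sigma x)^{1/2}$. This kernel is not integrable, so $M$ is about $\log(1/s)$ times the Hessian. Both the step and the covariance are divided by this logarithm.

The law of the data may depend on $n$. The constant $K$ and the function $\underline f$ below do not.

**Assumption 1.** The pairs $(x_i,y_i)$ are independent copies of $(x,y)$, where $y=x^T\beta_0+\varepsilon$, $\mathrm P(\varepsilon<0\mid x)=\kappa$, $\mathbb E(\varepsilon^4\mid x)\le K$ and $\|\beta_0\|\le K$.

**Assumption 2.** The conditional density $f(u\mid x)$ of $\varepsilon$ is $K$-Lipschitz in $u$. It satisfies $\underline f(|u|)\le f(u\mid x)\le K$ for a positive nonincreasing function $\underline f$.

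**Assumption 3.** We have $x\ne0$ almost surely, $S=\mathbb Exx^T\succeq I/K$, and $\mathbb E\exp\{(u^Tx)^2/K\}\le2$ for all unit vectors $u$. Also $\mathrm P(\|x\|^2<p/K)\le Ke^{-p/K}$.

**Assumption 4.** $p/n\to0$.

**Assumption 5.** The hyperparameters $A,B,\rho,v_1$ are fixed, and $nv_0/\log n\to\infty$.

**Remark.** The errors may be heteroscedastic and need not be asymmetric Laplace. The last part of Assumption 3 is vacuous for bounded $p$. It also holds for well-conditioned Gaussian designs and for independent standardized sub-Gaussian coordinates. Both $p$ and $v_0$ may be fixed. For comparison, the dimension condition in [12] is $p=O(n^{1/12})$.

Assumptions 1–5 hold from now on. Put
$$\delta=\sqrt{p/n},\qquad L=\log(1/\delta),\qquad \Lambda=L+\tfrac12\log L,\qquad \zeta=L^{-1/2}+\sqrt{\frac{\log n}{nv_0}},$$
so that $\Lambda\to\infty$ and $\zeta\to0$. The population risk and its Hessian are
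$$R(m)=\mathbb E\,\ell(y-x^Tm),\qquad H(m)=\mathbb E\big[f(x^T(m-\beta_0)\mid x)\,xx^T\big].$$
Let $\sigma_0=R(\beta_0)$ and $H_0=H(\beta_0)$, and define
$$m_0=S^{-1}\mathbb E[x(y-c_1)],\qquad \tilde\beta=\beta_0+H_0^{-1}\frac1n\sum_ix_i(\kappa-1\{\varepsilon_i<0\}).$$
Thus $m_0$ is the least squares coefficient of $y-c_1$. The vector $\tilde\beta$ is the usual linear approximation to the quantile regression estimator, and $\|\tilde\beta-\beta_0\|=O_p(\delta)$.

The *Newton path* $m(u)$, $u\ge0$, is defined by
$$\nabla R(m(u))=e^{-u}\nabla R(m_0).$$
It solves $m'=-H(m)^{-1}\nabla R(m)$ and runs from $m_0$ to $\beta_0$. Theorems 1–3 are proved in Appendix 2.

**Theorem 1 (Path of the iterates).**
$$\sup_{t\ge1}\|\mu^{(t)}-m(t/\Lambda)\|\xrightarrow{\mathrm P}0 .$$

**Theorem 2 (Number of iterations).** *Let $b_n=\|\mu^{(1)}-\tilde\beta\|$. Then $b_n=\|m_0-\beta_0\|+o_p(1)$. There are constants $c,C>0$ such that, with probability tending to one, for all $t\ge1$,*
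$$c\,b_ne^{-t/\Lambda}-C\zeta\delta\ \le\ \|\mu^{(t)}-\tilde\beta\|\ \le\ C\,b_ne^{-t/\Lambda}+C\zeta\delta.\tag{4}$$
*In particular, suppose $\liminf\|m_0-\beta_0\|>0$, and put*
$$T_n=\Lambda L=\tfrac14\log(n/p)\{\log(n/p)+\log\log(n/p)\}+O(\log(n/p)).$$
*Then for any deterministic sequence $t_n\ge1$:*

*(i) $\|\mu^{(t_n)}-\beta_0\|=o_p(1)$ if and only if $t_n/L\to\infty$;*

*(ii) $\|\mu^{(t_n)}-\beta_0\|=O_p(\delta)$ if and only if $(t_n-T_n)/L$ is bounded below;*

*(iii) $\|\mu^{(t_n)}-\tilde\beta\|=o_p(\delta)$ if and only if $(t_n-T_n)/L\to\infty$.*

**Remark.** Suppose there is an intercept and $\varepsilon$ has a fixed law independent of $x$. Then the condition on $m_0$ holds unless $\mathbb E\varepsilon=c_1$. Median regression with symmetric errors is such an exception.

Let $S^\star=\{j:\beta_{0,j}\ne0\}$.

**Theorem 3 (Variable selection).** *For each fixed $\eta>0$ there is a constant $C$ such that the following hold with probability tending to one.*

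*(i) For all $t\ge1$,*
$$\{j:|m_j(t/\Lambda)|>\theta+\eta\}\subseteq\hat S^{(t)}\subseteq\{j:|m_j(t/\Lambda)|>\theta-\eta\}.$$
*For $t\le t_n$ with $t_n=o(L)$, the same holds with $m_0$ in place of $m(t/\Lambda)$.*

*(ii) Suppose $\theta/\delta\to\infty$ and $|\beta_{0,j}|\ge(1+\eta)\theta$ for all $j\in S^\star$. Then $\hat S=S^\star$ at every fixed point and at every iteration $t\ge\Lambda\{\log(1/\theta)+C\}$.*

*(iii) The time in (ii) cannot be improved in general. Suppose $\theta/\delta\to\infty$, $p$ is bounded, $\beta_0=0$ and $\liminf\|m_0\|>0$. Then $\hat S^{(t)}\ne S^\star$ for all $1\le t\le\Lambda\{\log(1/\theta)-C\}$.*

**Remark.** Let $x=(1,\xi)^T$ with $\xi$ a uniform random sign, and let $y=(2+\xi)Z$ with an independent $Z\sim\mathrm N(0,1)$. Take $\kappa=\mathrm P(Z<1)$. Then $\beta_0=(2,1)^T$ and $m_0=(-c_1,0)^T$. For any fixed hyperparameters with $\theta<1$, the first $o(\log n)$ iterates omit $\xi$, although every fixed point includes it. So the iterate-by-iterate consistency of [12] does not extend to quantile regression.

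We next describe the algorithm after convergence. Let $\Pi$ be the exact marginal posterior of $\beta$, and let $W_2$ be the quadratic Wasserstein distance. For an estimator $\mu$ and a covariance estimate $V$, define the average coverage
$$\mathcal C_n(V)=\frac1p\sum_{j=1}^p\mathrm P\Big(|\mu_j-\beta_{0,j}|\le z_{\alpha/2}\sqrt{V_{jj}}\Big),$$
where $\alpha\in(0,1)$ and $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

**Theorem 4 (Posterior variance).** *Let $(\mu,\Sigma,\tau)$ be any measurably chosen fixed point, or the iterate at a time $t_n$ with $(t_n-T_n)/L\to\infty$. Then*
$$\|\mu-\tilde\beta\|=o_p(\delta),\qquad \frac1\tau=\sigma_0+o_p(1),\qquad\|n\Lambda\Sigma-\sigma_0H_0^{-1}\|=o_p(1).\tag{5}$$
*The exact posterior satisfies*
$$W_2\big(\Pi,\ \mathrm N(\tilde\beta,\sigma_0H_0^{-1}/n)\big)=o_p(\delta).\tag{6}$$
*Consequently,*
$$\frac{\operatorname{tr}\operatorname{Cov}_\Pi(\beta)}{\operatorname{tr}\Sigma}=\Lambda\{1+o_p(1)\},\qquad d_{\mathrm{TV}}\big(\mathrm N(\mu,\Sigma),\Pi\big)\xrightarrow{\mathrm P}1,\qquad\mathcal C_n(\Sigma)\to0 .$$

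The proof is in Appendix 3, and it needs no condition on $m_0$. Normal approximations to the exact posterior are classical for fixed $p$ [16, 17]. We prove (6) because we need it for all $p=o(n)$.

## 4 Rescaled Variational Inference

The factor $\Lambda$ depends only on $n/p$, so it can be removed without estimating the error density. We combine over-relaxation [18] with the sandwich adjustment of Yang, Wang and He [17]. Both devices are known. The results above supply the factor by which they must be scaled.

**Algorithm 2** (rescaled variational inference).

1. Run $\lceil\Lambda\log\Lambda\rceil$ iterations of Algorithm 1.
2. Run $\lceil 2L/\log L\rceil$ further iterations with one change. Directly after step 1 of Algorithm 1, replace the new mean by $\mu_{\rm old}+\Lambda(\mu_{\rm new}-\mu_{\rm old})$.
3. Return $(\mu,\Sigma,\tau)$, $\hat S$ and $\hat V=k(\Lambda\tau)^2\,\Sigma X^TX\Sigma$.

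**Theorem 5 (Validity after rescaling).** *The output of Algorithm 2 satisfies (5), and $\mathcal C_n(\hat V)\to1-\alpha$. For bounded $p$, each coordinate interval has coverage tending to $1-\alpha$. Under the conditions of Theorem 3(ii), $\mathrm P(\hat S=S^\star)\to1$.*

The proof is in Appendix 3. Algorithm 2 uses $(1+o(1))L\log L$ iterations, compared with $T_n\sim L^2$.

## 5 Conclusion

In quantile regression, the mean-field algorithm divides both the Newton step and the posterior covariance by $\Lambda\sim\frac12\log(n/p)$. This determines its path, its running time and the loss of coverage, for all $p=o(n)$.

The results are asymptotic, and some of their relative errors decay only logarithmically. They are unchanged if a constant is added to $\Lambda$, but that constant may matter for the intervals of Algorithm 2 at moderate sample sizes. We have not studied finite-sample calibration or the case where $p$ is comparable to or larger than $n$.

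## Appendix 1

### Appendix 1.1

**Proof of Proposition 1.** After an iteration, $E_{1,i}/c_2=1/(2d_i)$. Also $-c_1/c_2=\kappa-\frac12$. Step 1 therefore gives the first identity in (2) and $\Sigma_+^{-1}\mu_+=n\tau(M\mu+g)$. Subtracting $\Sigma_+^{-1}\mu$ gives the second identity.

The $i$th summand in step 3 is
$$\frac{d_i}4+\frac1{2\tau}+\Big(\kappa-\frac12\Big)r_{+,i}+\frac{d_{+,i}^2}{4d_i}.$$
Completing the square gives (3). This last calculation does not depend on how $\mu_+$ was obtained. ∎

**Proof of Proposition 2.** The bounds on $D$ follow from $0\le w_j\le1$. Step 5 gives $1-w_j\le\exp\{-h(\mu_j^2-\theta^2)/2\}$. If $|\mu_j|=\theta+a$ with $a>0$, then
$$(1-w_j)|\mu_j|\le(\theta+a)e^{-ha^2/2}\le\theta+h^{-1/2}.$$
The final bound is trivial when $|\mu_j|\le\theta$. Now use $D_{jj}=v_1^{-1}+h(1-w_j)$. ∎

### Appendix 1.2

Throughout, $n$ is large. Positive constants $c,C$ do not depend on $n$, $p$ or $t$, and $\asymp$ denotes two-sided bounds by such constants. We write $P_n$ and $P$ for empirical and population averages, and put
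$$S_n=P_nxx^T,\qquad R_n(m)=P_n\ell(y-x^Tm),\qquad\nu=\|x\|/\sqrt p .$$

**Lemma 1.**

*(a) We have $\mathbb E\nu^2\le C$. For $z=x$ or $z=x/\sqrt\nu$, and every unit vector $u$, $\mathbb E\exp\{(u^Tz)^2/C\}\le2$.*

*(b) We have $\nabla R(\beta_0)=0$, $\nabla^2R=H$, $\|H(m)\|\le C$ and $\|H(m)-H(m')\|\le C\|m-m'\|$. On any ball of fixed radius about $\beta_0$, $H\succeq cI$ and*
$$\|\nabla R(m)-\nabla R(m')\|\asymp\|m-m'\|.\tag{7}$$
*Also $\sigma_0\asymp1$ and $\|m_0\|\le C$.*

*(c) The Newton path exists and is unique. It is bounded and Lipschitz, uniformly in $n$.*

*Proof.* (a) The first claim follows from $\|S\|\le C$. Next, $|u^Tx|/\nu\le\sqrt p$, and for $a\le\sqrt p$,
$$\mathrm P(|u^Tx|/\nu>a)\le\mathrm P(|u^Tx|>a/\sqrt K)+Ke^{-p/K}\le Ce^{-ca^2}.$$
Now use $2|u^Tx|/\sqrt\nu\le|u^Tx|+|u^Tx|/\nu$.

(b) Differentiate $\nabla R(m)=\mathbb E[x(1\{y<x^Tm\}-\kappa)]$ after conditioning on $x$. The upper and Lipschitz bounds follow from Assumption 2 and the bounded third moments of $u^Tx$. For unit $u$ and $b>0$,
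$$u^TH(m)u\ge\underline f(b)\,\mathbb E\big[(u^Tx)^21\{|x^T(m-\beta_0)|\le b\}\big]\ge\underline f(b)\Big(\frac1K-\frac{C\|m-\beta_0\|}b\Big).$$
A large fixed $b$ gives the lower bound, and (7) follows. The bounded density gives $\mathbb E|\varepsilon|\ge1/(8K)$, so $\sigma_0\ge c$. The upper bounds on $\sigma_0$ and $m_0$ follow from the Cauchy–Schwarz inequality.

(c) By (b) and convexity, $R(m)-\sigma_0\ge c\min(\|m-\beta_0\|^2,\|m-\beta_0\|)$. For $u>0$, the equation defining $m(u)$ is the first-order condition for minimizing
$$(1-e^{-u})R(m)+e^{-u}\{R(m)-\nabla R(m_0)^Tm\}.$$
The term in braces is minimized at $m_0$. Hence this strictly convex function is coercive, and its minimizer satisfies $R(m(u))\le R(m_0)\le C$. The path is therefore bounded, and (7) shows that it is Lipschitz. ∎

**Lemma 2.** *With probability tending to one,*
$$\big|(P_n-P)[(u^Tz)_+^j1_G]\big|\le CL^2\big(\delta\sqrt{P(G)}+\delta^2\big)\tag{8}$$
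*simultaneously for $j\in\{1,2\}$, $z\in\{x,x/\sqrt\nu\}$, all unit $u$, and all intersections $G$ of at most two open or closed half-spaces in the variables $(x,y,\nu,\sqrt\nu)$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1]. If a class of sets has at most $N$ traces on any $2n$ points, then with probability at least $1-2\eta$ all its members satisfy
$$|P_n(G)-P(G)|\le2\sqrt{\max\{P_n(G),P(G)\}\,\log(4N/\eta)/n}.$$
For intersections of three half-spaces in $\mathbb R^{p+3}$, Sauer's lemma gives $N\le\{2en/(p+4)\}^{3(p+4)}$. Taking $\eta=p/n$, we obtain for all such sets
$$|P_n(G)-P(G)|\le C\big(\delta\sqrt{L\,P(G)}+L\delta^2\big).\tag{9}$$

By Lemma 1(a), we can choose $a_0=C\sqrt L\ge1$ such that $P(u^Tz>a_0)\le\delta^4$ for all $u$. Write
$$\min\{(u^Tz)_+,a_0\}^j=\int_0^{a_0}ja^{j-1}1\{u^Tz>a\}\,da .$$
Each set $\{u^Tz>a\}$ is a half-space in the stated variables. So (9) proves (8) for this truncated function.

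It remains to bound the part above $a_0$. Its population mean is at most $C\delta^2$ by the Cauchy–Schwarz inequality. By (9), for each $u$ at most $N_0=\lceil CpL\rceil\le n$ observations have $u^Tz_i>a_0$. For a fixed $u$ and a fixed index set $I$ of size $N_0$, Lemma 1(a) gives
$$\mathrm P\Big(\sum_{i\in I}(u^Tz_i)^2>Cs\Big)\le2^{N_0}e^{-s}.$$
Take a union bound over the at most $(en/N_0)^{N_0}\le e^{CpL^2}$ index sets and over a $1/2$-net of the sphere with at most $5^p$ points. With probability tending to one, all these sums are at most $CpL^2$, for every unit $u$. The empirical mean of the part above $a_0$ is thus at most $CL^2\delta^2$. ∎

Applying (8) to $u$ and $-u$ gives the same bound for $u^Tz$, $|u^Tz|$ and $(u^Tz)^2$. In particular, $\|S_n-S\|=o(1)$.

Let $g_0(m)=P_n[x(\kappa-1\{y<x^Tm\})]$, so that $-g_0(m)$ is a subgradient of $R_n$ at $m$. By Chebyshev's inequality, with probability tending to one, the quantities
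$$\|g_0(\beta_0)\|,\qquad\|(P_n-P)x(\varepsilon-c_1)\|,\qquad|(P_n-P)\ell(\varepsilon)|,\qquad|(P_n-P)\varepsilon^2|$$
are all at most $L\delta$. **From now on we work on the event where these bounds and (8) hold.** Each $o(1)$ is then bounded by a deterministic null sequence that does not depend on $t$. On this event, $\|\tilde\beta-\beta_0\|\le CL\delta$.

Define
$$\Delta(m)=\|m-\tilde\beta\|,\qquad F(m)=\nabla R(m)-\nabla R(\tilde\beta),\qquad\Sigma_s=s^2I/p .$$
By (7), $\|F(m)\|\asymp\Delta(m)$ on bounded sets.

**Lemma 3.** *The following hold for all $m\in\mathbb R^p$ and all $s\in[\delta/L,L\delta]$.*

*(a) $\|M(m,\Sigma_s)-\log(1/s)H(m)\|\le C$.*

*(b) $\|g(m,\Sigma)-g_0(m)\|\le Cs$ whenever $0\prec\Sigma\preceq\Sigma_s$.*

*(c) $\|g_0(m)+F(m)\|\le\delta^{1/4}\{\Delta(m)+\delta\}$.*

*(d) $R_n=R+o(1)$ uniformly on bounded sets, and $R_n(m)\asymp1+\Delta(m)$. If $\Delta(m)\ge1$, then $-(m-\tilde\beta)^Tg_0(m)\ge c\Delta(m)$.*

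*Proof.* Put $r=y-x^Tm$ and $G_a=\{|r|\le a\nu\}$. Assumption 2 gives $P(G_a)\le Ca$ and $P[|u^Tx|1_{G_a}]\le Ca$ for unit $u$.

(a) We have
$$\frac{(u^Tx)^2}{\sqrt{r^2+s^2\nu^2}}=\int_0^\infty\frac{(u^Tx)^2}{\nu}\,1_{G_a}\,\frac{a\,da}{(a^2+s^2)^{3/2}}.$$
By (8), the empirical and population means of the left side differ by at most $CL^2(\delta s^{-1/2}+\delta^2/s)=o(1)$.

For the population mean, let $\phi$ be the density of $r$ given $x$. Splitting the integral at $|r|=1$ shows that, for every $b>0$,
$$\Big|\int\frac{\phi(r)\,dr}{2\sqrt{r^2+b^2}}-\phi(0)\log\frac{1+\sqrt{1+b^2}}b\Big|\le K+\frac12 .$$
With $b=s\nu$, the integral is $\phi(0)\log(1/s)+O(1+\nu+\nu^{-1})$, where $\phi(0)=f(x^T(m-\beta_0)\mid x)$. Multiply by $(u^Tx)^2$, take expectations and use Lemma 1(a).

(b) Let $d=(r^2+x^T\Sigma x)^{1/2}$. The scalar factors multiplying $x$ in $g$ and $g_0$ differ in absolute value by
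$$\frac12\Big(1-\frac{|r|}d\Big)\le\frac12\Big(1-\frac{|r|}{\sqrt{r^2+s^2\nu^2}}\Big)=\frac12\int_0^\infty1_{G_a}\frac{s^2\,da}{(a^2+s^2)^{3/2}}.$$
By (8), $P_n[|u^Tx|1_{G_a}]\le C(a+L^2\delta\sqrt a+L^2\delta^2)$. Integrating gives
$$\|g-g_0\|\le C(s+L^2\delta\sqrt s+L^2\delta^2)\le Cs .$$

(c) The sets $\{r<0\le\varepsilon\}$ and $\{\varepsilon<0\le r\}$ have probability at most $C\|m-\beta_0\|$. By (8),
$$\|g_0(m)-g_0(\beta_0)+\nabla R(m)\|\le CL^2\big(\delta\|m-\beta_0\|^{1/2}+\delta^2\big).$$
Since $H$ is Lipschitz, $\nabla R(\tilde\beta)=g_0(\beta_0)+O(L^2\delta^2)$. Hence
$$\|g_0(m)+F(m)\|\le CL^2\delta\sqrt{\Delta(m)}+CL^{5/2}\delta^{3/2}\le\delta^{1/4}\Delta(m)+CL^4\delta^{7/4}+CL^{5/2}\delta^{3/2}.$$
The last two terms are $o(\delta^{5/4})$.

(d) By (c), $g_0=-\nabla R+o(1)$ on bounded sets. Integrating along segments from $\beta_0$ gives the first claim. It follows that $R_n\ge c$ where $\Delta\le1$, and that $R_n(m)-R_n(\tilde\beta)\ge c$ where $\Delta(m)=1$. For $\Delta(m)\ge1$, convexity gives
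$$-(m-\tilde\beta)^Tg_0(m)\ge R_n(m)-R_n(\tilde\beta)\ge c\Delta(m).$$
The upper bound on $R_n$ follows from $\|g_0\|\le\|S_n\|^{1/2}\le C$. ∎

## Appendix 2

Assumption 5 gives $h\theta^2\le C\log n$, and $h\le1/v_0$. Proposition 2 therefore yields
$$\|D\|/n=o(1),\qquad\|D\mu\|/n\le C\delta^2\|\mu\|+C\zeta\delta.\tag{10}$$

**Lemma 4.** *Fix $a\ge1$. Suppose that a triple satisfies*
$$\Delta(\mu)\le a,\qquad a^{-1}\le\tau\le a,\qquad(anL)^{-1}I\preceq\Sigma\preceq(a/n)I .$$
*Then the next triple satisfies, with constants depending on $a$,*
$$\frac{\Sigma_+^{-1}}{n\tau}=\Lambda H(\mu)+O(\chi),\tag{11}$$
$$\mu_+-\mu=-\frac1\Lambda H(\mu)^{-1}F(\mu)+O\Big(\frac{\chi\Delta(\mu)}{L^2}+\frac{\omega\delta}L\Big),\tag{12}$$
$$\frac1{\tau_+}=\frac1{3\tau}+\frac23R(\mu)+o(1).\tag{13}$$
*Here $(\chi,\omega)=(\log L,1)$. If also $\Sigma\preceq a(nL)^{-1}I$, then the sharper choice $(\chi,\omega)=(1,\zeta)$ is valid. Equation (13) remains true if $\mu_+$ is replaced before step 2 by any vector within $O(1/L)$ of $\mu$.*

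*Proof.* We have $\Sigma_{s_-}\preceq\Sigma\preceq\Sigma_{s_+}$ with $s_-=\delta/\sqrt{aL}$. Here $s_+=\delta\sqrt a$ in general, and $s_+=\delta\sqrt{a/L}$ under the extra condition. In both cases $\log(1/s_\pm)=\Lambda+O(\chi)$. Since
$$M(\mu,\Sigma_{s_+})\preceq M(\mu,\Sigma)\preceq M(\mu,\Sigma_{s_-}),$$
Lemma 3(a) gives $M=\Lambda H(\mu)+O(\chi)$. Together with (2) and (10), this proves (11).

Inverting (11) gives $n\tau\Sigma_+=\Lambda^{-1}H(\mu)^{-1}+O(\chi/L^2)$. By Lemma 3(b), Lemma 3(c) and (10),
$$g-\frac{D\mu}{n\tau}=-F(\mu)+O\big(\delta^{1/4}\Delta(\mu)+\omega\delta\big).$$
Multiplying these two expansions proves (12). In particular, $\|\mu_+-\mu\|=O(1/L)$.

Finally, divide (3) by $n$. The first sum contributes $R_n(\mu_+)$, with an error of at most $\frac12\{\operatorname{tr}(S_n\Sigma_+)\}^{1/2}\le C\delta$. By Lemma 3(d), this contribution is $R(\mu)+o(1)$. For the second sum, the triangle inequality in $\mathbb R^2$ gives
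$$(d_{+,i}-d_i)^2\le\{x_i^T(\mu_+-\mu)\}^2+x_i^T(\Sigma+\Sigma_+)x_i .$$
Its contribution is therefore at most
$$\tfrac12\|M\|\big\{\|\mu_+-\mu\|^2+\operatorname{tr}(\Sigma+\Sigma_+)\big\}\le CL(L^{-2}+\delta^2)=o(1).$$
This proves (13). The only property of $\mu_+$ used here was $\|\mu_+-\mu\|=O(1/L)$. ∎

Write $\Delta_t=\Delta(\mu^{(t)})$ and $F_t=F(\mu^{(t)})$.

**Lemma 5.** *We have $\mu^{(1)}=m_0+o(1)$, $n\Sigma^{(1)}\asymp I$ and $\|\mu^{(2)}-\mu^{(1)}\|\le C(\Delta_1+\delta)/L$. Uniformly in $t\ge2$,*
$$\Delta_t\le C,\qquad\tau^{(t)}\asymp1,\qquad nL\Sigma^{(t)}\asymp I .$$

*Proof.* The first iteration gives
$$n\Sigma^{(1)}=(S_n/c_2+D/n)^{-1},\qquad\mu^{(1)}=(S_n+c_2D/n)^{-1}\{S_n\beta_0+P_nx(\varepsilon-c_1)\}.$$
Since $\|D\|\le1/v_0=o(n)$, the first two claims follow. Each summand of $B_1$ is $1/(4k)+(\kappa-\frac12)r_i+kd_i^2/4$. Using $d_i^2\ge r_i^2$ and minimizing over $r_i$ shows that it is at least $1$. The average summand is at most $C$, because $P_n\varepsilon^2\le C$ and $\|S_n\|\le C$. Thus $\tau^{(1)}\asymp1$. The general form of Lemma 4 now gives the third claim and the bounds for $t=2$.

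For the induction, define the convex function
$$\Psi(m)=R(m)-R(\tilde\beta)-\nabla R(\tilde\beta)^T(m-\tilde\beta).$$
It satisfies $\nabla\Psi=F$ and $c\min(\Delta^2,\Delta)\le\Psi\le C\Delta^2$. Choose constants in the following order:

- $a_0\ge1$ with $\Psi(\mu^{(2)})\le a_0$;
- $a_1$ such that $R$ and the eigenvalues of $H$ lie in $[1/a_1,a_1]$ on the bounded set $\{\Psi\le a_0\}$;
- $a_2\ge2a_1$ with $\tau^{(2)}\in[1/a_2,a_2]$;
- $a_3\ge2a_1a_2$ with $I/a_3\preceq nL\Sigma^{(2)}\preceq a_3I$.

Suppose the bounds involving $a_0,a_2,a_3$ hold at time $t$. Then the sharper form of Lemma 4 applies. Equation (13) keeps $\tau^{(t+1)}$ in $[1/a_2,a_2]$. Equation (11) gives $(nL\Sigma^{(t+1)})^{-1}=\tau^{(t)}H(\mu^{(t)})+o(1)$, which preserves the bound involving $a_3$. Taylor's formula and (12) give
$$\Psi(\mu^{(t+1)})\le\Psi(\mu^{(t)})-(c\Delta_t^2-C\delta^2)/L .$$
If $c\Delta_t^2\ge C\delta^2$, then $\Psi$ does not increase. Otherwise the right side is $O(\delta^2)$, which is less than $a_0$. This completes the induction. ∎

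By Lemma 5, the sharper form of (12) holds for all $t\ge2$ with the same constants. Since $H$ is Lipschitz,
$$F_{t+1}=F_t+H(\mu^{(t)})(\mu^{(t+1)}-\mu^{(t)})+O(\|\mu^{(t+1)}-\mu^{(t)}\|^2).$$
Using $\|F_t\|\asymp\Delta_t$, we obtain
$$F_{t+1}=\Big(1-\frac1\Lambda\Big)F_t+O\Big(\frac{\|F_t\|}{L^2}+\frac{\zeta\delta}L\Big),\qquad t\ge2.\tag{14}$$

**Proof of Theorem 1.** The error in (14) is $O(L^{-2})$. Summing a geometric series gives, uniformly in $t\ge2$,
$$F_t=(1-1/\Lambda)^{t-2}F_2+O(1/L).$$
We also have $F=\nabla R+o(1)$, $\mu^{(2)}=m_0+o(1)$ and $\sup_{t\ge2}|(1-1/\Lambda)^{t-2}-e^{-t/\Lambda}|\to0$. Hence
$$\nabla R(\mu^{(t)})=e^{-t/\Lambda}\nabla R(m_0)+o(1)=\nabla R(m(t/\Lambda))+o(1).$$
Both arguments lie in a bounded set, so (7) applies. The case $t=1$ follows from Lemmas 1(c) and 5. ∎

**Proof of Theorem 2.** The claim about $b_n=\Delta_1$ follows from Lemma 5, and (4) is trivial for $t=1$. Let $\varrho_\pm=\exp(-1/\Lambda\pm C/\Lambda^2)$ with $C$ large. By (14),
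$$\varrho_-\|F_t\|-C\zeta\delta/L\le\|F_{t+1}\|\le\varrho_+\|F_t\|+C\zeta\delta/L .$$
Since $(1-\varrho_\pm)^{-1}\le2\Lambda$, iteration gives
$$\varrho_-^{t-2}\|F_2\|-C\zeta\delta\le\|F_t\|\le\varrho_+^{t-2}\|F_2\|+C\zeta\delta .$$
For $2\le t\le4\Lambda^2$, we have $\varrho_\pm^{t-2}\asymp e^{-t/\Lambda}$. For larger $t$, both $\varrho_+^{t-2}$ and $e^{-t/\Lambda}$ are $O(e^{-2\Lambda})=o(\zeta\delta)$. Finally, $\|F_t\|\asymp\Delta_t$, and Lemma 5 gives $\Delta_2=b_n\{1+O(1/L)\}+O(\delta/L)$. This proves (4).

Suppose now that $\liminf\|m_0-\beta_0\|>0$. By (4) and $\|\tilde\beta-\beta_0\|=O_p(\delta)$, the three accuracy statements hold exactly when $e^{-t_n/\Lambda}$ is $o(1)$, $O(\delta)$ and $o(\delta)$, respectively. The conclusions follow from $\Lambda\sim L$ and
$$e^{-t_n/\Lambda}/\delta=e^{-(t_n-T_n)/\Lambda}.\qquad∎$$

A fixed point need not be a limit of these iterates, so fixed points require a separate argument.

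**Lemma 6.** *Every fixed point satisfies*
$$\Delta(\mu)\le C\zeta\delta,\qquad1/\tau=\sigma_0+o(1),\qquad n\Lambda\Sigma=\sigma_0H_0^{-1}+o(1).$$

*Proof.* Put $\bar\ell_i=d_i/2+(\kappa-\frac12)r_i$ and $\psi_i=r_i/(2d_i)+\kappa-\frac12\in[\kappa-1,\kappa]$. At a fixed point, (2) and (3) become
$$\Sigma^{-1}=n\tau M+D,\qquad\tau\sum_ix_i\psi_i=D\mu,\qquad\frac{A+n}\tau=B+\sum_i\bar\ell_i .$$
The second and first equations give, respectively,
$$\sum_ir_i\psi_i=\sum_iy_i\psi_i-\frac{\mu^TD\mu}\tau\le nR_n(0),\qquad\sum_i(\bar\ell_i-r_i\psi_i)=n\operatorname{tr}(M\Sigma)\le\frac p\tau .$$
The third then gives $(A+n-p)/\tau\le B+nR_n(0)\le Cn$. Hence $1/\tau\le C$ and $\sum_i\bar\ell_i\le Cn$. Since $\bar\ell_i\ge\ell(r_i)$, Lemma 3(d) yields $\Delta(\mu)\le C$ and $1/\tau\ge c$.

Next we bound $\Sigma$ from above. Since $\bar\ell_i\ge\min(\kappa,1-\kappa)d_i$, we have $P_nd\le C$. Hölder's inequality and Assumption 3 give $P|u^Tx|\ge c$ for unit $u$, and (8) transfers this bound to $P_n$. By the Cauchy–Schwarz inequality,
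$$2u^TMu\ge(P_n|u^Tx|)^2/P_nd\ge c .$$
Thus $\Sigma\preceq CI/n$.

For the lower bound, put $s_0^2=p\lambda_{\min}(\Sigma)$ and $s_*=\delta/L$. Suppose $s_0<s_*$. Then $d_i\ge(s_0/s_*)(r_i^2+s_*^2\nu_i^2)^{1/2}$, so Lemma 3(a) gives $\|M\|\le CLs_*/s_0=C\delta/s_0$. It follows that
$$(\delta/s_0)^2=\|\Sigma^{-1}\|/n\le C\delta/s_0+o(1).$$
This contradicts $\delta/s_0>L$. Hence $\Sigma\succeq\Sigma_{s_*}$, which gives $\|M\|\le CL$ and $\Sigma\succeq cI/(nL)$.

The general form of Lemma 4 now applies, and (11) gives $\Sigma\preceq CI/(nL)$. So the sharper form applies too. Setting $\mu_+=\mu$ in (12) gives $\Delta(\mu)\le C\Delta(\mu)/L+C\zeta\delta$, which proves the first claim. The other two follow from (13) and (11). ∎

**Proof of Theorem 3.** By Lemmas 5 and 6, all iterates and fixed points satisfy
$$0\le(\mu_j^2+\Sigma_{jj})^{1/2}-|\mu_j|\le Cn^{-1/2}\le C\delta.\tag{15}$$

(i) Combine (1), (15), Theorem 1 and the Lipschitz property of the Newton path.

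(ii) By (4), for a sufficiently large $C$ and all $t\ge\Lambda\{\log(1/\theta)+C\}$,
$$\|\mu^{(t)}-\beta_0\|\le\tfrac12\min(1,\eta)\,\theta+O_p(\delta).$$
By Lemma 6, the same bound holds at fixed points. Since $\delta=o(\theta)$, (1) and (15) give $\hat S=S^\star$.

(iii) For $t\le\Lambda\{\log(1/\theta)-C\}$, the lower bound in (4) gives
$$\max_j|\mu_j^{(t)}|\ge p^{-1/2}\{ce^C\theta-O_p(\delta)\}.$$
For large $C$, this exceeds $\theta$ with probability tending to one. Then $\hat S^{(t)}\ne\emptyset=S^\star$. ∎

## Appendix 3

**Lemma 7.** *The exact posterior satisfies (6).*

*Proof.* After integrating out the $e_i$, $\sigma$ and $\gamma$, the density of $\Pi$ is proportional to
$$e^{-U(\beta)}=\{B+nR_n(\beta)\}^{-(A+n)}\prod_j\big\{\rho\,\mathrm N(\beta_j;0,v_1)+(1-\rho)\,\mathrm N(\beta_j;0,v_0)\big\}.$$
The function $U$ is locally Lipschitz. Almost everywhere,
$$\frac{\nabla U(\beta)}n=-Q(\beta)g_0(\beta)+\frac{D_\beta\beta}n,\qquad Q(\beta)=\frac{A+n}{B+nR_n(\beta)},$$
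where $D_\beta$ is the matrix $D$ computed from $(\mu,\Sigma)=(\beta,0)$. Put $z=\beta-\tilde\beta$ and $\Delta=\|z\|$. By Lemma 3(d), $Q\asymp(1+\Delta)^{-1}$.

We first bound the fourth posterior moment of $\Delta$. For $\Delta\le1$, Lemma 3(c) and (10) give
$$z^T\nabla U/n\ge c\Delta^2-C\zeta\delta\Delta\ge c\Delta^2/2-\delta^2 .$$
For $\Delta>1$, Lemma 3(d) gives $-Qz^Tg_0\ge c$. Also, completing the square gives $z^TD_\beta\beta\ge-\tilde\beta^TD_\beta\tilde\beta/4\ge-C/v_0$, and $1/v_0=o(n)$. In both cases,
$$z^T\nabla U\ge cn\min(\Delta^2,1)-p .$$

The density has Gaussian tails and $\nabla U$ grows at most linearly. Integration by parts therefore gives $\mathbb E_\Pi[\Delta^4z^T\nabla U]=(p+4)\mathbb E_\Pi\Delta^4$. It follows that
$$\mathbb E_\Pi[\Delta^4\min(\Delta^2,1)]\le b\,\mathbb E_\Pi\Delta^4,\qquad b=C\delta^2<\tfrac12 .$$
Splitting at $\Delta^2=2b$ gives $\mathbb E_\Pi\Delta^4\le4b^2+\frac12\mathbb E_\Pi\Delta^4$. Hence $\mathbb E_\Pi\Delta^4\le C\delta^4$.

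For $\Delta\le1$, we have $Q=\sigma_0^{-1}+O(\Delta)+o(1)$ and $F(\beta)=H_0z+O(\Delta^2+L\delta\Delta)$. Lemma 3(c) and (10) then give
$$\|\nabla U/n-H_0z/\sigma_0\|\le o(1)(\Delta+\delta)+C\Delta^2 .$$
The same bound holds for $\Delta>1$, where the left side is at most $C\Delta$. The posterior mean square of the left side is therefore $o(\delta^2)$.

Let $\Gamma$ be a normal law whose precision matrix is at least $\varrho I$. The Gaussian transportation and logarithmic Sobolev inequalities [20] state that
$$W_2^2(\Pi,\Gamma)\le\frac2\varrho\,\mathrm{KL}(\Pi\,\|\,\Gamma)\le\frac1{\varrho^2}\,\mathbb E_\Pi\Big\|\nabla\log\frac{d\Pi}{d\Gamma}\Big\|^2 .$$
Take $\Gamma=\mathrm N(\tilde\beta,\sigma_0H_0^{-1}/n)$ and $\varrho=cn$. The right side is $o(\delta^2)$. ∎

**Lemma 8.** *Let $\Omega=kH_0^{-1}SH_0^{-1}$, and let $J$ be uniform on $\{1,\dots,p\}$ and independent of the data. If $\|\mu-\tilde\beta\|=o_p(\delta)$, then*
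$$\sqrt n(\mu_J-\beta_{0,J})/\sqrt{\Omega_{JJ}}\Rightarrow\mathrm N(0,1).$$
*For bounded $p$, the same holds for each coordinate.*

*Proof.* This argument uses the unconditional law of the data. The variable $\sqrt n(\tilde\beta_j-\beta_{0,j})$ is a normalized sum of independent, identically distributed, centered variables. They have variance $\Omega_{jj}\asymp1$ and bounded third moments. The Berry–Esseen theorem gives normal convergence uniformly in $j$.

Given the data, the mean of $n(\mu_J-\tilde\beta_J)^2$ is $\|\mu-\tilde\beta\|^2/\delta^2=o_p(1)$. So $\tilde\beta_J$ may be replaced by $\mu_J$. For bounded $p$, we have $\sqrt n\|\mu-\tilde\beta\|=o_p(1)$ directly. ∎

**Proof of Theorem 4.** For fixed points, (5) is Lemma 6. For iterates, the first part of (5) follows from (4). Equations (13) and (4) give
$$|1/\tau^{(t+1)}-\sigma_0|\le\tfrac13|1/\tau^{(t)}-\sigma_0|+Ce^{-t/\Lambda}+o(1).$$
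Hence $|1/\tau^{(t)}-\sigma_0|\le Ce^{-t/\Lambda}+o(1)$, which proves the second part. Equation (11) at time $t_n-1$ proves the third.

Lemma 7 gives (6). Let $\Gamma$ be the normal law appearing there. The square root of the trace of the covariance is 1-Lipschitz for $W_2$, and $\operatorname{tr}\operatorname{Cov}_\Gamma(\beta)\asymp\delta^2$. Therefore
$$\operatorname{tr}\operatorname{Cov}_\Pi(\beta)=\{1+o_p(1)\}\,\sigma_0\operatorname{tr}(H_0^{-1})/n .$$
Together with (5), this gives the ratio of traces.

Fix a small $\eta>0$ and let $G=\{\beta:\Delta(\beta)\le\eta\delta\}$. Since $\|\mu-\tilde\beta\|^2+\operatorname{tr}\Sigma=o_p(\delta^2)$, the law $\mathrm N(\mu,\Sigma)$ gives $G$ mass $1-o_p(1)$. An optimal coupling of $\Pi$ and $\Gamma$ gives
$$\Pi(G)\le\Gamma(\Delta\le2\eta\delta)+\frac{W_2^2(\Pi,\Gamma)}{\eta^2\delta^2}\le\mathrm P(\chi_p^2\le C\eta^2p)+o_p(1)\le C\eta+o_p(1).$$
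The last step uses the Chernoff bound $\mathrm P(\chi^2_p\le sp)\le(es)^{p/2}$ for $s<1$. Letting $\eta\to0$ proves the total variation claim.

Finally, $n\max_j\Sigma_{jj}=O_p(1/\Lambda)$, so Lemma 8 gives $\mathcal C_n(\Sigma)\to0$. ∎

**Proof of Theorem 5.** After the first stage, (4) gives $\Delta(\mu)\le C_1/L$, and the bounds of Lemma 5 hold. Consider a modified iteration from any such triple, and call its new mean $\mu'$. The sharper form of (12) gives
$$\mu'=\mu-H(\mu)^{-1}F(\mu)+O\big(\Delta(\mu)/L+\zeta\delta\big).$$
Since $F(\mu)=H(\mu)(\mu-\tilde\beta)+O(\Delta(\mu)^2)$, we obtain
$$\Delta(\mu')\le C_2\{\Delta(\mu)/L+\zeta\delta\}\le C_1/L .$$
In particular, $\|\mu'-\mu\|=O(1/L)$, so (13) still holds. Equation (11) is unaffected by the modification. The bounds on $\tau$ and $\Sigma$ therefore persist as in Lemma 5, and the argument can be repeated.

After $N=\lceil2L/\log L\rceil$ modified iterations,
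$$\Delta(\mu)\le(C_2/L)^N+2C_2\zeta\delta\le\delta^{2-o(1)}+2C_2\zeta\delta=o(\delta).$$
Throughout this stage $R(\mu)=\sigma_0+o(1)$ and $H(\mu)=H_0+o(1)$. Since $N\to\infty$, equations (13) and (11) give the rest of (5). It follows that
$$n\hat V=k\tau^2(n\Lambda\Sigma)S_n(n\Lambda\Sigma)=\Omega+o_p(1)$$
in operator norm. Lemma 8 now gives both coverage statements. The selection statement follows from (1), the bound (15), which holds here as well, and $\|\mu-\beta_0\|=O_p(\delta)$. ∎

## References

[1] Yu, K. and Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics & Probability Letters* 54, 437–447.

[2] Kozumi, H. and Kobayashi, G. (2011). Gibbs sampling methods for Bayesian quantile regression. *Journal of Statistical Computation and Simulation* 81, 1565–1578.

[3] George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *Journal of the American Statistical Association* 88, 881–889.

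[4] Ročková, V. and George, E. I. (2014). EMVS: The EM approach to Bayesian variable selection. *Journal of the American Statistical Association* 109, 828–846.

[5] Wand, M. P., Ormerod, J. T., Padoan, S. A. and Frühwirth, R. (2011). Mean field variational Bayes for elaborate distributions. *Bayesian Analysis* 6, 847–900.

[6] Onizuka, T., Hashimoto, S. and Sugasawa, S. (2022). Fast and locally adaptive Bayesian quantile smoothing using calibrated variational approximations. arXiv:2211.04666.

[7] Castiglione, C. and Bernardi, M. (2022). Bayesian non-conjugate regression via variational message passing. arXiv:2206.09444.

[8] Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

[9] Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

[10] Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

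[11] Ormerod, J. T., You, C. and Müller, S. (2017). A variational Bayes approach to variable selection. *Electronic Journal of Statistics* 11, 3549–3594.

[12] Lin, G. (2022). A variational inference method for Bayesian variable selection. arXiv:2211.11383.

[13] Roy, S., Dey, P., Pati, D. and Mallick, B. K. (2025). A generalized tangent approximation based variational inference framework for strongly super-Gaussian likelihoods. arXiv:2504.05431.

[14] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

[15] Meng, X.-L. and Rubin, D. B. (1991). Using EM to obtain asymptotic variance-covariance matrices: The SEM algorithm. *Journal of the American Statistical Association* 86, 899–909.

[16] Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics* 115, 293–346.

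[17] Yang, Y., Wang, H. J. and He, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review* 84, 327–344.

[18] Salakhutdinov, R. and Roweis, S. (2003). Adaptive overrelaxed bound optimization methods. *Proceedings of the 20th International Conference on Machine Learning*.

[19] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

[20] Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173, 361–400.
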